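# Higher-Order Retrieval Is Hard at Every Depth: Approximation Rates of Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-layer Transformers suffer a curse of sequence length: on simple retrieval targets, accuracy $\varepsilon$ costs $\varepsilon^{-\lambda}$, where the exponent $\lambda$ grows with the length $T$. The InfoFlow framework predicts, from a heuristic count of comparisons, that no fixed depth removes this curse for targets that couple three tokens. We prove this prediction for softmax Transformers without positional encoding, the architecture on which it was tested. With $L$ layers and any fixed number of heads of dimension $n$, the triangle-center target has exponent $\Omega(T^{1/((n+1)(4L+1))})$. Here cost accounts for the number and size of the parameters, including the softmax scale. The same bound holds for the median. Conversely, on scalar inputs of finite precision, one head per layer attains exponent $O(T^{4/(L-4)}\log T)$ for both targets. In that setting the exponent is therefore $T^{\Theta(1/L)}$, which separates every depth from a larger one. The lower bounds follow from an indistinguishability theorem that allows arbitrary token-wise computation.

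## 1 Introduction

Transformers (Vaswani et al., 2017) are universal approximators (Yun et al., 2020), so the main approximation question about them concerns cost. For one layer, Jiang and Li (2024) obtained approximation rates. Yu et al. (2026a) showed that a layer with too few heads needs $\varepsilon^{-\Omega(T)}$ parameters.

Yu et al. (2026b) showed that a second layer can remove this dependence on $T$ for a pairwise target. They then proposed InfoFlow to predict what further layers can do. Its strongest prediction concerns the triangle-center target
$$F_\triangle(X)=\min_{1\le t_1,t_2,t_3\le T}\|x(t_1)+x(t_2)+x(t_3)\|_2^2 .$$
At every fixed depth, the exponent of $1/\varepsilon$ is predicted to grow like $T^{2/3}$. Their two-layer networks, trained without positional encoding, do fail as $T$ grows. However, the derivation assumes that information moves in one of three prescribed ways, and the authors regard a direct analysis as currently intractable.

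This paper gives a direct analysis, with no assumption on how the network uses its layers. It makes three contributions.

**I**: Without positional encoding, the exponent for $F_\triangle$ grows polynomially in $T$ at every fixed depth. The exponent for the $k$-th largest token grows polynomially in $k$ (Theorem 1).

**II**: A construction shows that the power of $T$ decays like $1/L$ for scalar tokens of finite precision (Theorem 2). The qualitative prediction is thus correct, but in this setting the power $2/3$ must be replaced by one that depends on depth.

**III**: Both lower bounds come from a general theorem that hides any dense three-way relation in which two tokens determine the third (Theorem 3).

## 2 Related Work

The closest lower bounds are those of Yu et al. (2026a,b). They cover one layer and, for the $k$-th largest token, one head. We borrow their ideas of applying the pigeonhole principle to attention sums and of inserting tokens with high scores. Sanford et al. (2023) proved that one layer cannot efficiently detect zero-sum triples (Match3), and conjectured the same for many layers. Chen et al. (2024) proved multi-layer bounds under causal masking, and explained why general encoder bounds would imply new circuit lower bounds. Other limitations rest on hard attention (Hahn, 2020; Amiri et al., 2025, who treat the median), sensitivity (Yehudai et al., 2024), or VC dimension (Kozachinskiy, 2024; Dooley et al., 2026). Theorem 1 is false with positional encoding, so it cannot follow from an argument that also applies in that setting.

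For symmetric architectures, Wagstaff et al. (2021) and Zweig and Bruna (2022) bound the width of sum-pooling networks. Pérez et al. (2019) observed that Transformers without positions see only token proportions. That imposes no further restriction on symmetric targets at a fixed length, which is our setting. The price of anonymity is also studied for graph networks by Loukas (2019), and for set networks in *The Cost of Symmetry* (2026).

Our proof fixes tokens layer by layer, as Hahn (2020) does for hard attention. It also uses the sunflower lemma (Erdős and Rado, 1960) and polynomial expansion of the attention kernel (see Alman and Song, 2023). Lemma 2 is in the spirit of the homogeneous-set theorems of Alon et al. (2005). The routing step of our construction adapts interference alignment (Cadambe and Jafar, 2009; Motahari et al., 2014).

## 3 Preliminaries and Mathematical Formulations

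**Architecture.** We use the model of Yu et al. (2026b) without positional encoding. A common encoder embeds the tokens $x(1),\dots,x(T)\in[-1,1]^d$, and a classification token $\mathsf c$ is appended. Each of $L$ layers has at most $H$ heads of dimension at most $n$. A head computes linear functions $\mathbf q,\mathbf k,\mathbf v$ of the token states and returns to token $x$ the vector
$$\frac{\sum_{y\in X}e^{f(x,y)}\mathbf v(y)}{\sum_{y\in X}e^{f(x,y)}},\qquad f(x,y)=\langle\mathbf q(x),\mathbf k(y)\rangle. \tag{1}$$
The sums run over the input multiset $X$, and the softmax scale $\beta$ is absorbed into $\mathbf q$. An output projection, a residual connection and a feed-forward block follow. The answer is read from $\mathsf c$. The encoder and the feed-forward blocks are two-layer tanh networks.

**Cost.** The *cost* of a Transformer is the least $P\ge2$ that bounds its parameter count, the magnitude of each parameter, and $\beta$. Throughout, $\varepsilon$ is a power of $1/2$. Let $P_{L,H,n}(F,\varepsilon)$ be the infimum of the costs of Transformers that have error at most $\varepsilon$ on all inputs with coordinates in $[-1,1]\cap\varepsilon\mathbb Z$. Lower bounds on this quantity also apply to uniform approximation on the whole cube.

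**Token networks.** The lower bound holds in a larger model. In a *token network*, the state of a token consists of its value and all head outputs it has received. In each layer, $\mathbf q,\mathbf k,\mathbf v\in\mathbb R^n$ are arbitrary functions of this state. The network has *bound* $B$ if their entries lie in $[-B,B]$. A *$\xi$-run* is an evaluation in which each output (1) may be changed by at most $\xi$ per coordinate. This model allows any feed-forward maps, any token-wise normalization and any residual dimension.

## 4 Approximation Rates at Every Depth

### 4.1 Hardness of Higher-Order Retrieval

For scalar tokens, let $F_k$ return the $k$-th largest token. Put
$$\gamma=\frac1{(n+1)(4L+1)}.$$

**Theorem 1 (Informal).** *For every fixed $L,H,n$, approximating $F_\triangle$ costs at least $\varepsilon^{-\Omega(T^\gamma)}$, in every token dimension $d$. For $k\le (T+1)/2$, approximating $F_k$ costs at least $\varepsilon^{-\Omega(k^\gamma)}$.*

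Appendix B contains the formal statement and proof. The number of heads affects the constants, but not the power $\gamma$.

### 4.2 The Dependence on Depth

**Theorem 2 (Informal).** *For $d=1$ and $L\ge5$, one head of dimension $7$ per layer approximates $F_\triangle$, and any $F_k$, at cost $\varepsilon^{-O(T^{4/(L-4)}\log T)}$.*

Appendix C contains the formal statement and proof. For $L\ge11$, this exponent is $o(T^{2/3})$.

The two theorems give a depth separation starting from any $L,H,n$. The median has exponent $\Omega(T^\gamma)$ for that architecture, and exponent $O(T^{\gamma/2}\log T)$ with one head at depth $4+8/\gamma$. For large $T$, the shallower network therefore costs more than any prescribed power of the cost of the deeper one.

All but three layers of the construction serve to number the distinct tokens. With positional encoding this work is unnecessary, and the exponent is an absolute constant. For these scalar targets, the curse of sequence length is thus the cost of breaking symmetry.

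## 5 Structural Mechanisms Behind the Lower Bound

**Theorem 3 (Informal).** *Consider a token network of fixed depth, head count and head dimension, on an alphabet of size $O(N)$. Suppose it has bound $N^C$ and must tolerate perturbations of size $N^{-C}$. Once $T$ exceeds a constant multiple of $C^{1/\gamma}$, it cannot detect any dense three-way relation in which two tokens determine the third. It also cannot find the median.*

Appendix A contains the formal statement and proof. The proof constructs a family of inputs on which each query treats each of three populations of tokens in one of the following ways.

**Mechanism I: Flat attention.** The scores in the population are nearly equal, so the head sees only finitely many moments of it. The sunflower lemma lets us vary the tokens while keeping these moments fixed.

**Mechanism II: Guarded attention.** A token common to all inputs in the family has a much higher score than the whole population.

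**Mechanism III: Self-attention.** The querying token has a much higher score than the other members of its population that are present.

In each case, the output does not depend on which other tokens are present, so the argument can be repeated in the next layer. There is a fourth possibility, that a token singles out its partner in the relation. This is how pairwise targets are solved. In a three-way relation each token has too many possible partners, and Lemma 3 excludes it.

## 6 Discussion and Outlook

For Transformers without positional encoding, higher-order retrieval has a length-dependent approximation exponent at every depth. The same is true of the median, although it is defined by comparisons of single tokens. It remains open whether the factor $n+1$ in $1/\gamma$ is necessary, and whether Theorem 2 extends to $F_\triangle$ with $d\ge2$.

**Limitation.** The bounds concern worst-case error as $\varepsilon\to0$, and their constants are large. They do not predict the mean-square errors of small trained models. We count $\beta$ in the cost, whereas Yu et al. leave it free; their two-layer construction needs only $\beta=O(\varepsilon^{-1}\log T)$. Theorem 2 is proved for grid inputs only. Finally, we do not settle the conjecture of Sanford et al. (2023), which permits positional encoding and growing head dimension.

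## Appendix A. Formal Statement and Proof of Theorem 3

**Theorem 3 (Formal).** *For all $L,H,n$ there are $\eta\in(0,1)$ and $K$ with the following property. Let $C\ge1$, let $m\ge(KC^{n+1})^{4L+1}$ be even, and let $N\ge N_0(L,H,n,C,m)$. Suppose that:*

- *$A_1,A_2,A_3$ are disjoint linearly ordered sets of at most $N$ tokens each;*
- *$\Omega\subseteq A_1\times A_2\times A_3$ has at least $N^{2-\eta}$ triples, any two of which share at most one token;*
- *$Z_0$ is a finite multiset of other tokens, with at most $m$ distinct members.*

*For every token network with bound $N^C$, there is a family of inputs, each consisting of $Z_0$ and $m$ distinct tokens from each $A_i$, such that:*

1. *One can choose an $N^{-C}$-run on each input so that every token, including $\mathsf c$, has the same final state in all the runs in which it occurs.*
2. *One input contains a triple $u\in\Omega$, and another contains $u_1$ but no triple of $\Omega$.*
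3. *Two inputs differ in their $(m/2)$-th largest token from $A_1$.*

**Proof Sketch.** We shrink a family of inputs layer by layer, while keeping many triples available. Sections A.1 and A.2 show how to do so without changing prescribed sums. Section A.3 forces the three mechanisms. Section A.4 fixes the head outputs, and Section A.5 controls ranks.

### A.1 Stages

Fix $L,H,n,C,m$ and let $N\to\infty$. Write $a\lesssim b$ for $a\le N^{o(1)}b$, uniformly in the network, $\Omega$ and $Z_0$. The constant $\eta$ is chosen in A.4. Set
$$R=e^{\sqrt{\ln N}},\qquad D=\lceil5C/\eta\rceil,\qquad J=LH(n+1)(D+1)^n,\qquad s=\lceil6CJ/\eta\rceil .$$
Then $R=N^{o(1)}$, while $e^{-R}$ decays faster than every power of $N$. Also $s=O_{L,H,n}(C^{n+1})$.

Define $M^{(0)}=m$, $M^{(t+1)}=\lfloor M^{(t)}/(10s^2)\rfloor$ and $g=9H+3\log_2(10Hm)$. Taking $K$ large ensures $m\ge(K's)^{4L+1}$ for as large a constant $K'$ as we wish. Consequently
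$$M^{(2L)}\ge \frac{m}{(20s^2)^{2L}}\ge (K'^2/20)^{2L}m^{1/(4L+1)}>\max(g,2s). \tag{2}$$

**Definition.** A *stage* with parameters $\eta\le\kappa<\rho\le1$ consists of the following data.

- A *frozen set* $Z\subseteq A_1\cup A_2\cup A_3$ and *pools* $V_i\subseteq A_i\setminus Z$, with union $V$. No triple of $\Omega$ contained in $Z\cup V$ has two or more frozen members.
- A *statistic* $\phi$ on $V$, with at most $J$ integer coordinates of magnitude at most $2N^{5C}$. For a set $Y$, write $\phi(Y)=\sum_{y\in Y}\phi(y)$.
- A *conflict graph* on $V$, of maximum degree $\lesssim N^{1-\rho}$, whose edges stay within pools.
- A partition of each $V_i$ into independent *blocks*, of a common size $s_i\le s$ and a common $\phi$-sum $\sigma_i$. There is an integer $M_i\ge0$ with $|Z\cap A_i|+M_is_i=m$.
- A set $S\subseteq\Omega\cap(V_1\times V_2\times V_3)$ with $|S|\gtrsim N^{2-\kappa}$. Its projections are denoted $U_i$. For some $r_i$, every token of $U_i$ is the $r_i$-th largest of its block.

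An input $Z_0\cup Z\cup Y$ is *admissible* if $Y\subseteq V$ is independent and, for each $i$,
$$|Y\cap V_i|=M_is_i,\qquad \phi(Y\cap V_i)=M_i\sigma_i.$$
The set $Y$ need not be a union of blocks. A stage *refines* another if all its admissible inputs are admissible for the other. The *slack* of a stage is $\rho/\kappa$.

The initial stage has $Z=\varnothing$, $V_i=A_i$, singleton blocks, an empty statistic, no edges, $M_i=m$ and $S=\Omega$. Its parameters are $\kappa=\eta$ and $\rho=1$.

**Freezing.** Suppose $M_i\ge1$. To *freeze* $x\in V_i$, move its block into $Z$ and decrease $M_i$ by one. Delete every block that contains a neighbor of that block, or a token forming a triple of $\Omega$ with two frozen tokens. Remove the affected triples from $S$.

This removes $\lesssim N^{1-\rho}$ tokens, and each token lies in at most $N$ triples. The result is therefore a refinement with the same $\kappa,\rho$. We will freeze only a bounded number of times as $N\to\infty$.

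**Heavy tokens.** Call a token of $U_i$ *heavy* if it lies in at least $|S|/(2N)$ triples of $S$. The heavy tokens carry at least half of $S$, so there are $\gtrsim N^{1-\kappa}$ of them. Hence:

$(*)$ Restricting the $i$-th members of triples to a fraction $\gtrsim N^{-\tau}$ of the heavy tokens replaces $\kappa$ by $2\kappa+\tau$.

### A.2 Preserving Sums

**Lemma 1 (Regrouping).** *Suppose $\rho>27\kappa$ and $M_i\ge sM'$ for all $i$. Let $\phi'$ be a statistic on $U_1\cup U_2\cup U_3$ that includes the coordinates of $\phi$. There is a refinement with pools inside the $U_i$, statistic $\phi'$, all $M_i=M'$, and parameters $27\kappa,\rho$. Previously frozen tokens remain frozen.*

*Proof.* **Petals.** Call two tokens of $U_i$ *incompatible* if an edge joins their blocks. Each token is incompatible with $\lesssim N^{1-\rho}$ others.

For $i=1,2,3$ in turn, let $W$ be the set of heavy tokens of $U_i$. Almost all $s$-subsets of $W$ are pairwise compatible. Their $\phi'$-sums take at most $N^{6CJ}\le N^{\eta s}$ values, so $\gtrsim(|W|N^{-\eta})^s$ of them have the same sum.

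The sunflower lemma states that among more than $s!(p-1)^s$ sets of size $s$, there are $p$ whose pairwise intersections all coincide. Apply it and remove the common intersection. We obtain $\gtrsim|W|N^{-\eta}$ disjoint nonempty *petals*, of equal size and equal $\phi'$-sum, each pairwise compatible.

Keep the triples whose $i$-th member lies in a petal. At a further loss of a factor $s$, require that member to have a fixed rank $r_i'$ in its petal. By $(*)$, $\kappa$ at most triples for each $i$.

**Reference tokens.** For each $i$, repeat the following $M'$ times: choose a petal still contained in the pool, and freeze all its members. Freezing one member cannot delete another. Indeed, their blocks are distinct and not adjacent, and the frozen tokens outside $A_i$ do not change. Let $Y^0$ be the union of the chosen petals.

**Filling.** Freeze further blocks, chosen in any way, until all $M_i=0$. Call the resulting frozen set $Z^*$.

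**Release.** The new frozen set is $Z^*\setminus Y^0$. The new blocks are the petals still contained in the pools, and the new counts are $M_i=M'$. Restrict the graph and $S$ to these petals, losing $\lesssim N^{2-\rho}$ triples.

The input $Z_0\cup Z^*$ is admissible for the original stage. A new admissible input replaces $Y^0$ by an independent set with the same sizes and $\phi'$-sums, and with no neighbor in $Z^*\setminus Z$. It is therefore also admissible for the original stage. ∎

### A.3 Forcing the Three Mechanisms

**Lemma 2 (Trichotomy).** *Let $N^{2-\kappa}\lesssim|S|\le N^2$, let $\mathbf q,\mathbf k:S\to[-N^C,N^C]^n$, and fix $\Lambda\ge3$. Put*
$$b(u,w)=\langle\mathbf q(u),\mathbf k(w)-\mathbf k(u)\rangle.$$
*There are $\kappa'=(2\Lambda)^t\kappa$, with $0\le t\le n$, and $S'\subseteq S$, with $|S'|\gtrsim N^{2-\kappa'}$, such that one of the following holds.*

- *(a) $|b(u,w)|\le R$ for all $u,w\in S'$.*
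- *(b) Some $z\in S$ satisfies $b(u,w)\le b(u,z)-R$ for all $u,w\in S'$.*
- *(c) For each $u\in S'$, only $\lesssim N^{2-\Lambda\kappa'}$ elements $w\in S'$ have $b(u,w)\ge-R$.*

*Proof.* Put $\kappa_t=(2\Lambda)^t\kappa$. Unless (c) occurs, we construct sets $S_t$ of size $\gtrsim N^{2-\kappa_t}$, orthogonal projections $\Pi_t$ of rank $n-t$, and integers $j_t\ge1$, such that
$$|\langle(I-\Pi_t)\mathbf q(u),\mathbf k(w)-\mathbf k(u)\rangle|\le \frac{t}{2n}R^{j_t}\qquad(u,w\in S_t), \tag{3}$$
$$j_t=1,\quad\text{or some }z\in S\text{ has }b(u,z)\ge R^{j_t}\text{ for all }u\in S_t. \tag{4}$$
Start with $S_0=S$, $\Pi_0=I$ and $j_0=1$. At $t=n$, (3) gives $|b|\le R^{j_n}/2$ on $S_n\times S_n$. This yields (a) if $j_n=1$, and (b) otherwise.

Suppose step $t<n$ is complete. The quantity
$$\nu(u)=\max\{\|\Pi_t\mathbf q(u)\|_2,\ (2nN^C)^{-1}\}$$
falls into $O(\ln N)$ dyadic ranges. Let $B_0\subseteq S_t$ be the largest of the corresponding classes.

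If $b(u,w)\ge-R$, call $w$ a *partner* of $u$. Its *level* is the least $j\ge j_t$ with $b(u,w)<R^{j+1}$. There are $J_0=O(\sqrt{\ln N})$ possible levels. Put $\theta=N^{2-\Lambda\kappa_t}$.

Given $B_i$, assign to each $u\in B_i$ the highest level at which it has at least $\theta$ partners in $B_i$, or $0$ if there is none. Let $B_{i+1}$ be a largest class with a common assigned value $j^{(i)}$. The values $j^{(i)}$ are nonincreasing. Within $J_0+2$ iterations, either the value $0$ occurs or a positive value repeats. The total loss in size is at most $(J_0+1)^{J_0+2}=N^{o(1)}$.

If $j^{(i)}=0$, every element of $B_{i+1}$ has fewer than $J_0\theta$ partners there, and (c) holds.

Otherwise $j^{(i+1)}=j^{(i)}=j>0$. Choose $u_0\in B_{i+2}$. It has at least $\theta$ level-$j$ partners $w\in B_{i+1}$, each of which has at least $\theta$ level-$j$ partners of its own. By averaging, some $z$ is a level-$j$ partner of at least $\theta^2/N^2$ of these $w$. By (3), they all satisfy
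$$|\langle\Pi_t\mathbf q(u_0),\mathbf k(w)-\mathbf k(u_0)\rangle|\le2R^{j+1}.$$
Cut the range of this inner product into $16nR$ intervals of length $R^j/(4n)$. Let $S_{t+1}$ consist of those $w$ in the most populated interval, and put $j_{t+1}=j$. Then $|S_{t+1}|\gtrsim N^{2-\kappa_{t+1}}$. Property (4) holds with this $z$ if $j>j_t$, and is inherited otherwise.

Choose a unit vector $e$ in the range of $\Pi_t$ such that $\Pi_t\mathbf q(u_0)$ is a multiple of $e$. Set $\Pi_{t+1}=\Pi_t-ee^\top$. For $u,w\in S_{t+1}$,
$$|\langle\mathbf q(u),e\rangle\langle e,\mathbf k(w)-\mathbf k(u)\rangle|\le2\nu(u_0)|\langle e,\mathbf k(w)-\mathbf k(u)\rangle|\le2\max\Big\{\frac{R^j}{4n},1\Big\}=\frac{R^j}{2n}.$$
This proves (3) at step $t+1$. ∎

Now suppose every token has been assigned a fixed state before the current layer. Each head then has a fixed score function $f$. Call $x$ *tame* for a head and a class $j$ if one of the following holds.

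- **Flat:** $f(x,\cdot)$ varies by at most $2R$ on $U_j$.
- **Guarded:** some frozen $z$ has $f(x,y)\le f(x,z)-R$ for all $y\in U_j$.
- **Self:** $x\in A_j$, and $f(x,y)\le f(x,x)-R$ for every $y\in U_j\setminus\{x\}$ that occurs with $x$ in an admissible input.

These properties persist under all our later refinements, since $U_j$ only shrinks.

**Lemma 3 (Tokens of $S$).** *Fix a head, classes $i,j$, and $\Lambda>3$. Suppose $\rho/\kappa>2(2\Lambda)^n$. There is a refinement, using at most one freezing, in which every token of $U_i$ is tame for class $j$. Its slack is at least*
$$\min\Big\{\frac{\rho}{2(2\Lambda)^n\kappa},\ \frac{\Lambda-1}2\Big\}.$$

*Proof.* Apply Lemma 2 with $b(u,w)=f(u_i,w_j)-f(u_i,u_j)$, and replace $S$ by $S'$. Case (a) gives flatness. In case (b), freeze $z_j$ to obtain a guard.

Case (c) is impossible when $i\ne j$. To see this, let $\deg(y)$ count the triples of $S'$ with $j$-th member $y$. By Cauchy–Schwarz,
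$$\sum_{u\in S'}\deg(u_j)=\sum_y\deg(y)^2\ge|S'|^2/N.$$
Thus some $x$ satisfies $\sum_{u:u_i=x}\deg(u_j)\ge|S'|^2/N^2$. The tokens $u_j$ in this sum are distinct, because two triples share at most one token. Among these triples, choose $u$ minimizing $f(x,u_j)$. Then $\gtrsim N^{2-2\kappa'}$ triples $w$ have $b(u,w)\ge0$, contradicting (c).

It remains to treat (c) with $i=j$. Between distinct heavy tokens, draw an arc $x\to y$ whenever $f(x,y)\ge f(x,x)-R$. Each heavy $y$ lies in $\gtrsim N^{1-\kappa'}$ triples, so all out-degrees are $\lesssim N^{1-(\Lambda-1)\kappa'}$. At least half of the heavy tokens have in-degree at most twice the largest out-degree. Restrict $U_i$ to these, and add the arcs among them to the conflict graph as edges.

Blocks remain independent, since each contains at most one token of $U_i$. The self property now holds. By $(*)$, the new parameters are $2\kappa'$ and $\min\{\rho,(\Lambda-1)\kappa'\}$. ∎

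**Lemma 4 (Frozen tokens).** *Using at most $3\log_2(10Hm)$ freezings, and without changing $\kappa,\rho$, one can make every current member of $Z_0\cup Z\cup\{\mathsf c\}$ tame for all heads and classes.*

*Proof.* Fix a class $j$. These tokens and the heads give $Q\le5Hm$ functions on $S$, of the form $h(w)=f(x,w_j)$.

Say that $z$ *beats* $w$ if $h(z)\ge h(w)$ for at least half of the functions not yet handled. In every pair, one element beats the other, so some $z$ beats at least half of $S$. Among the beaten elements, keep a largest class for which the set of these functions is the same. Freeze $z_j$ and declare those functions handled. This loses only a constant factor in $|S|$.

After at most $\log_2Q+1$ rounds, each $h$ has an associated triple $z^h$, whose $j$-th member is frozen, with $h(w)\le h(z^h)$ on $S$. At a further loss of $2^Q$, make the truth of each inequality $h(w)\le h(z^h)-R$ independent of $w$. Each function is now guarded or flat. Repeat for the other classes. ∎

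### A.4 Fixing the Outputs of a Layer

For each layer, perform the following steps.

1. Apply Lemma 3 to all $9H$ choices of head and ordered pair of classes.
2. Regroup with the same statistic. Every token in the new pools is now tame.
3. Apply Lemma 4. Any token frozen during or after this step comes from those pools and is already tame. Hence $\mathsf c$ and all tokens occurring in admissible inputs are tame.
4. Add moments to the statistic, as described below.
5. Regroup with the enlarged statistic.

The $t$-th regrouping uses $M'=M^{(t)}$. At most $g$ freezings occur between regroupings, so (2) ensures that enough blocks remain to be chosen.

**Moments.** Fix a head, a class $j$ and $y_0\in U_j$. Among the vectors $\mathbf k(y)-\mathbf k(y_0)$ with $y\in U_j$, choose a basis $(e_t)$ of their span that has maximum volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$. Pad the coordinates with zeros to length $n$. If $x$ is flat, then $|\langle\mathbf q(x),e_t\rangle|\le2R$.

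Cover $[-1,1]^n$ by $\lesssim N^{n\eta}$ cubes of half-side $N^{-\eta}/(2nR)$. Restrict $S$ to the cube carrying the most triples. Rescale that cube to obtain coordinates $\zeta(y)\in[-1,1]^n$. For every $x$ that was flat, we now have
$$f(x,y)=f^*(x)+\langle p(x),\zeta(y)\rangle,\qquad \|p(x)\|_1\le N^{-\eta}\qquad(y\in U_j). \tag{5}$$
Put $\tilde{\mathbf v}=(1,\mathbf v)$. Append to the statistic all coordinates of
$$\big\lfloor N^{4C}\zeta(y)^\alpha\,\tilde{\mathbf v}(y)\big\rfloor,\qquad \alpha\in\mathbb N^n,\quad |\alpha|\le D.$$
Over all layers and heads, each class uses at most $J$ coordinates. Step 4 increases $\kappa$ by at most $3Hn\eta\le3Hn\kappa$.

**Head outputs.** After step 5, let $X,X'$ be admissible inputs. Let $x$ be a token occurring in both, or $\mathsf c$. Compare the vectors
$$\Sigma_X=\sum_{y\in X}e^{f(x,y)}\tilde{\mathbf v}(y)$$
and $\Sigma_{X'}$. Let $\Delta$ be the first coordinate of $\Sigma_X$. The terms from $Z_0\cup Z$ cancel. Consider the remaining terms of class $j$.

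- If $x$ is flat, expand the exponential in (5) to degree $D$. The two inputs have equal statistic sums. Truncation and rounding each contribute $O(N^{-4C})e^{f^*(x)}$. Moreover $e^{f^*(x)}\le e\Delta$, since $X$ contains a token of this pool.
- If $x$ is guarded, the contribution of the class to either vector is at most $me^{-R}N^C\Delta$ per coordinate.
- In the self case, the term $y=x$ cancels and the other terms obey that same bound.

Thus $\|\Sigma_X-\Sigma_{X'}\|_\infty=O(N^{-4C})\Delta$. Since the values are bounded by $N^C$, the two outputs (1) differ by $O(N^{-3C})\le N^{-C}$.

Assign to $x$ its head outputs on any one admissible input in which it occurs, or arbitrary outputs if there is none. These outputs are allowed in an $N^{-C}$-run on every admissible input in which $x$ occurs. We therefore have fixed states for the next layer, and they remain valid under refinement. Induction proves assertion 1 for the admissible inputs of the final stage.

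**Choice of $\eta$.** The construction has $L(9H+4)$ steps, counting each use of Lemma 3 separately. For each step, any prescribed slack afterwards is guaranteed by a sufficiently large slack beforehand. The required slack depends only on the prescribed one and on $H,n$. Losses depending on $C,m,s$ are absorbed by $N^{o(1)}$. Working backwards from a final slack of $2$ therefore determines a sufficient initial slack $1/\eta$ that depends only on $L,H,n$.

**Assertion 2.** Choose $u\in S$ in the final stage. Take the three blocks containing its members, and greedily add blocks without conflicts until there are $M_i$ in each class. This is possible because each pool has $\gtrsim N^{1-\kappa}$ blocks, and each choice excludes $\lesssim N^{1-\rho}$. The resulting admissible input contains $u$.

For the second input, freeze $u_1$ and continue freezing until all $M_i=0$. A frozen set contains no triple of $\Omega$.

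### A.5 Controlling Ranks

To obtain assertion 3, we specify the filling choices in Lemma 1 and impose further constant-factor restrictions on $S$. Neither affects the preceding proof.

Call a stage *centered* if no frozen token of $A_1$ lies between two tokens of $U_1$, and
$$\Psi(\tau)=\#\{z\in Z\cap A_1:z>\tau\}+M_1(r_1-\tfrac12)-\tfrac m2$$
satisfies $|\Psi(\tau)|\le s$ on $U_1$. The initial stage is centered. We arrange that every regrouping ends in a centered stage.

At a centered stage, split $S$ according to the order of first members into three consecutive parts, each of size at least $|S|/4$. This is possible because each token lies in at most $N=o(|S|)$ triples. Keep the middle part. Call the blocks of first members in the bottom part *low*, and those in the top part *high*. There are $\gtrsim N^{1-\kappa}$ of each kind, so both kinds remain available until the next release.

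For any remaining $\tau\in U_1$, a low block has at most $r_1-1$ tokens above $\tau$, and a high block has at least $r_1$. Freezing a low block therefore decreases $\Psi(\tau)$ by at least $1/2$. Freezing a high block increases it by at least $1/2$. Any freezing changes it by at most $s$.

Consider the next regrouping. Before filling, and after each filling choice, restrict $U_1$ to the gap between frozen tokens that carries the most triples. This loses a factor of at most $m+1$ each time and makes $\Psi$ constant on $U_1$. Let $a_0$ count the tokens of $Y^0\cap A_1$ above $U_1$, and put
$$\Psi^*=a_0-M'(r_1'-\tfrac12).$$
Before filling, we have
$$|\Psi-\Psi^*|\le s+s(g+sM')+sM'\le4s^2M'.$$
At least $10s^2M'-g-sM'\ge8s^2M'$ filling choices remain in class 1. Choose a high block when $\Psi<\Psi^*$, and a low block otherwise. The distance to $\Psi^*$ decreases by at least $1/2$ per step until it is at most $s$, and then stays at most $s$. After release, the new value of $\Psi$ is exactly the old $\Psi-\Psi^*$. The new stage is centered.

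Split the final stage in the same way, and choose $\tau\in U_1$. Completing class 1 with low blocks leaves at most $m/2+s-M^{(2L)}/2<m/2$ of its tokens above $\tau$. Completing it with high blocks leaves more than $m/2$. Complete the other classes by freezing. The two inputs have different $(m/2)$-th largest tokens in $A_1$. This proves Theorem 3. ∎

## Appendix B. Formal Statement and Proof of Theorem 1

**Theorem 1 (Formal).** *For all $L,H,n$ there are $c>0$ and $T_0$ such that the following hold for each fixed $T$ and all sufficiently small $\varepsilon$.*

1. *If $T\ge T_0$, then $P_{L,H,n}(F_\triangle,\varepsilon)\ge\varepsilon^{-cT^\gamma}$ for every $d\ge1$.*
2. *If $T_0\le k\le(T+1)/2$, then $P_{L,H,n}(F_k,\varepsilon)\ge\varepsilon^{-ck^\gamma}$.*

**Proof Sketch.** A Transformer of small cost is stable under small perturbations, so it cannot separate the inputs given by Theorem 3.

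*Proof.* Consider a Transformer of cost $P$. All its dimensions and weights are at most $P$. Attention forms convex combinations, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Induction over the layers therefore gives $c_1=c_1(L)$ with two properties for $\xi\le1$. In every $\xi$-run, all queries, keys and values have entries of magnitude at most $P^{c_1}$. Moreover, the output of the run is within $P^{c_1}\xi$ of the exact output.

Let $N$ be the largest power of two with $(16N)^{-2}\ge8\varepsilon$. For small $\varepsilon$ we have $1/\varepsilon\le N^3$. Suppose $P\le\varepsilon^{-\lambda}$, where $\lambda\ge1$, and put $C=(3c_1+3)\lambda$. On these runs, the Transformer is a token network with bound $N^C$. An $N^{-C}$-run changes its output by at most $\varepsilon$. If it approximates a target within $\varepsilon$, that target must consequently vary by at most $4\varepsilon$ on the family from Theorem 3.

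Identify an integer $z$ with the grid token $(z/(16N),0,\dots,0)$. With $I=\{0,\dots,N/2-1\}$, set
$$A_1=N+I,\qquad A_2=3N+I,\qquad A_3=-4N-I.$$
Let $\Omega$ consist of the zero-sum triples in $A_1\times A_2\times A_3$. Then $|\Omega|\ge N^2/8$, and any two members of a triple determine the third.

For $F_\triangle$, let $m$ be the largest even integer at most $T/3$. Let $Z_0$ contain $T-3m$ copies of $16N$. Every three-element multiset from $\{1,3,-4,16\}$, except $\{1,3,-4\}$, has a sum of magnitude at least $2$. The offsets from $I$ total less than $3N/2$. Thus the only zero-sum triples, even allowing repetitions, are those of $\Omega$. Assertion 2 gives one input with $F_\triangle=0$ and another with $F_\triangle\ge(16N)^{-2}\ge8\varepsilon$.

For $F_k$, let $m$ be the largest even integer at most $k/2$. Let $Z_0$ contain $k-3m/2$ copies of $16N$ and $T-k-3m/2$ copies of $-16N$. The $k$-th largest input token is then the $(m/2)$-th largest from $A_1$. Assertion 3 gives target values at least $(16N)^{-1}\ge8\varepsilon$ apart.

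In both cases we have a contradiction if $(KC^{n+1})^{4L+1}\le m$. This inequality holds for $\lambda=cT^\gamma$, respectively $\lambda=ck^\gamma$, when $c$ is small enough. Choose $T_0$ large enough that $\lambda\ge1$. ∎

**Remark.** The same tokens can be used modulo an integer $M$, by taking an even $N$ close to $M/64$. No nonzero three-term sum then vanishes modulo $M$. For fixed $L,H,n,C$ and all sufficiently large $T$ and $M$, no token network with bound $M^C$ computes Match3 correctly in every $M^{-C}$-run. The common token $u_1$ in assertion 2 makes this true also when each token must report whether it belongs to a triple.

## Appendix C. Formal Statement and Proof of Theorem 2

Call a permutation-invariant $F:[-1,1]^T\to\mathbb R$ a *linear selection target* if $F(X)=\psi(\ell^*(X))$, with the following ingredients. The function $\psi$ is continuous, $\mathcal L$ is a finite set of linear forms with integer coefficients, and $\ell^*\in\mathcal L$ is determined by the signs of all $\ell(X)$, $\ell\in\mathcal L$. Both $F_k$ and the scalar $F_\triangle$ have this form.

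**Theorem 2 (Formal).** *There is an absolute constant $c'$ such that, for $T\ge2$, $L\ge5$, every linear selection target $F$ and all sufficiently small $\varepsilon$,*
$$P_{L,1,7}(F,\varepsilon)\le\varepsilon^{-c'T^{4/(L-4)}\log T}.$$

**Proof Sketch.** Repeated hashing gives distinct labels to distinct values. One attention layer then gives each label one segment of the digits of every value. These segments determine all the required signs through short messages.

*Proof.* Put $N=1/\varepsilon$.

**Implementing rounds.** We describe a protocol in which memories, labels and messages are integers of magnitude at most $W\ge\max(T,L,2N)$. In each round, a token receives a weighted average of the messages and updates its memory by an arbitrary rule. The weights have one of three forms: uniform; the indicator of equal labels; or $a(x)^{j(y)}\le W$, for positive integers $a(x)$ and $j(y)\le T$.

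Each round takes one layer of cost $W^{O(1)}$, with $\beta=1$. Store the memory, a two-dimensional query, a two-dimensional key, the message and a zero in seven coordinates. The head writes its output into the last coordinate. Uniform weights use a zero query. For equality of labels $\ell$, use $\mathbf q=W(2\ell,-1)$ and $\mathbf k=(\ell,\ell^2)$, which gives error at most $2TWe^{-W}$. For the third form, use $\mathbf q=(\ln a,0)$ and $\mathbf k=(j,0)$.

An exact average has magnitude at most $W$ and denominator at most $W^2$. Hence $3W\cdot\text{memory}+\text{average}$ determines both quantities and takes $W^{O(1)}$ values, at least $W^{-4}$ apart. Place one tanh unit between each consecutive pair of values. With weights of size $W^{O(1)}$, this implements the update within $W^{-20}$ on a $W^{-4}/4$-neighborhood of every value. Such state errors keep the next round inside these neighborhoods, so errors do not accumulate. The encoder and the output map are tables of the same kind.

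**Labels: rounds $1$ to $L-4$.** Put $h=\lceil2T^{2/(L-4)}\rceil$ and $r=\lceil7h\ln(2N+1)\rceil$. There are functions $\chi_1,\dots,\chi_r$ from the grid to $\{1,\dots,h\}$ such that any two distinct values collide under at most $2r/h$ of them. Indeed, for random functions a given pair fails with probability at most $e^{-r/(3h)}$ by Chernoff's bound, and a union bound applies.

Initially all labels agree. In each round, a token $x$ sends an $hr$-digit integer in base $T^2+1$, whose digit $(i,a)$ indicates whether $\chi_i(x)=a$. It receives the average over its label class. This average determines all digit frequencies, because cross-multiplying two such averages produces no carries.

Each class chooses the first $i$ minimizing the sum of the squared frequencies of $\chi_i$. Each member appends $\chi_i(x)$ to its label. This choice minimizes the number of pairs with unequal values that still share a label. By averaging over $i$, at most a fraction $2/h$ of those pairs survive. Initially there are fewer than $T^2$, so none survives $L-4$ rounds. Equal values always have equal labels.

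**Numbering: round $L-3$.** Uniformly average indicator digits for the labels. Every token learns which labels occur and their multiplicities. Number them $1,\dots,t$, with values $x_j$ and multiplicities $\mu_j$. Put $z_j=N(x_j+1)\in\{0,\dots,2N\}$.

**Exchanging digits: round $L-2$.** Let $b=\lceil(2N+1)^{1/t^{2t}}\rceil$ and $B=b^{t^{2t-1}}$. Write
$$z_j=\sum_{i=1}^t z_{j,i}B^{i-1},\qquad 0\le z_{j,i}<B.$$
We deliver all the segments $z_{1,i},\dots,z_{t,i}$ to label $i$.

Put $Q=t+1$. Index digit positions by $p\in\{0,\dots,Q^2-1\}^t$, where $p$ denotes position $\sum_ip_iQ^{2(i-1)}$. Let
$$\mathcal P_i=\{p\in\{0,\dots,Q^2-Q-1\}^t:\ Q\mid p_i,\ \ Q\nmid p_{i'}\text{ for all }i'\ne i\}.$$
These sets are disjoint, and each has $t\cdot(t^2)^{t-1}=t^{2t-1}$ elements. Label $j$ forms an integer $v_j$ in base $tb$ by placing the base-$b$ digits of $z_{j,i}$ at the positions $\mathcal P_i$, for every $i$. It sends $(T!/\mu_j)v_j$.

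Receiver $i$ uses the weights $w_{ij}=(tb)^{jQ^{2(i-1)}}$. It knows the multiplicities, so it recovers $\sum_jw_{ij}v_j$. Multiplication by $w_{ij}$ adds $j$ to coordinate $i$ of each occupied position, without overflow. The sum has no carries, since each of the $t$ senders contributes less than $b$ at each position.

Consider a position whose coordinates other than $i$ are all nonzero modulo $Q$. It receives nothing from any $\mathcal P_{i'}$ with $i'\ne i$. If its $i$-th coordinate is $j$ modulo $Q$, only sender $j$ can contribute. Receiver $i$ can therefore read every $z_{j,i}$. Since $Q^{2t}\le e^2t^{2t}$, all integers in this round are $O_T(N^8)$.

**Signs: round $L-1$.** By permutation invariance, list the tokens in label order. Put $z_0=N$, whose segments are known to everyone. For each $\ell\in\mathcal L$, we can write $N\ell(X)=\sum_{j=0}^t\ell_jz_j$ with known integer coefficients. Let the integer $A$ bound $\sum_j|\ell_j|$ for all these forms. Label $i$ computes integers $c_i,d_i$ with
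$$\sum_{j=0}^t\ell_jz_{j,i}=c_iB+d_i,\qquad |c_i|\le A,\quad |d_i|\le B/2.$$
Setting $c_0=d_{t+1}=0$ gives
$$N\ell(X)=\sum_{i=1}^{t+1}(d_i+c_{i-1})B^{i-1}.$$
For large $N$, every coefficient has magnitude at most $B-1$. The sign of the sum is thus the sign of its highest nonzero coefficient, or zero if there is none. Clipping $d_i$ to $[-A-1,A+1]$ changes no coefficient's sign.

Each label reports its number, together with $c_i$ and the clipped $d_i$ for every form. The number of possible reports is independent of $N$. A uniform average of their indicator digits tells every token all the signs, and hence $\ell^*$.

**Output: round $L$.** A token with label $j$ sends $(T!/\mu_j)\ell_j^*Nx_j$. The classification token receives the uniform average $T!\,N\ell^*(X)/T$, from which the output table computes $\psi(\ell^*(X))$.

For large $N$, the whole protocol fits in $W=N^{O(h^2\log T)}$. Since $h^2=O(T^{4/(L-4)})$, the theorem follows. ∎

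**Remark.** With positional encoding, take the positions as labels and all $\mu_j=1$. Only the last three rounds are then needed, and the cost is $O_{F}(\varepsilon^{-c''})$ for an absolute constant $c''$. The absence of positional encoding is therefore necessary in Theorem 1.
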